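# Sample-Dependent Temperature and the Square-Root Limit of Distillation for Kernel Students on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

The supervision complexity bound of Harutyunyan et al. (2023) suggests that well-chosen targets let a kernel student learn from fewer examples, but it does not say how many fewer. We answer this for binary classification with uniform inputs on the sphere in $\mathbb R^d$, as $d\to\infty$, and any fixed dot-product kernel with positive Taylor coefficients. The largest possible saving is a square root in the exponent of the sample size. Whatever risk any supervision attains on $d^s$ inputs, a hinge-loss student with a randomized threshold attains it up to $\varepsilon$ from $d^{O(s^2\varepsilon^{-2}\log(1/\varepsilon))}$ dataset labels. This exponent is optimal up to the logarithm. For every $L$, we construct a teacher with zero risk whose student stays near chance at every non-integer exponent below $L$. This holds for all global temperatures and regularization strengths, under both squared error and cross-entropy. Giving each example its own temperature reduces the risk to $\varepsilon$ at exponent $O(\sqrt{L\log(1/\varepsilon)})$.

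## 1 Introduction

In knowledge distillation (KD), a student model is trained on the softened predictions of a teacher in place of the dataset labels (Hinton et al., 2015). Harutyunyan et al. (2023) explain its success through the *supervision complexity* $\boldsymbol Y^\top K^{-1}\boldsymbol Y$ of the targets $\boldsymbol Y$ under the student's kernel matrix $K$. Their Prop. 5 bounds the student's risk using this quantity, the teacher's risk and a margin loss. In their account, temperature scaling, early stopping and online distillation are all ways of finding easier targets.

An upper bound of this kind leaves two questions open.

- *How much can better targets gain?* A bound may improve greatly while the student improves little. Conversely, some untried form of supervision may be far better than the bound predicts.
- *Is one temperature enough?* Harutyunyan et al. propose sample-dependent scaling as future work. Such scaling changes none of the teacher's decisions, so it is not clear that it can matter much.

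We answer both questions for dot-product kernels in high dimension. These include the infinite-width neural tangent kernels (NTKs) of fully connected ReLU networks with biases.

- *Distillation can at most take a square root of the exponent.* At fixed accuracy, dataset labels on $d^{O(s^2)}$ inputs match every form of supervision on $d^s$ inputs (Thm. 2).
- *Sample-dependent temperatures can imitate any target.* For any bounded kernel with invertible $K$, they can give the student the training margins of any function in its RKHS, at comparable norm (Prop. 3).
- *They can gain the whole square root when a global temperature gains nothing.* We construct a perfect teacher with this property (Thm. 4). It shows that Thm. 2 is optimal in both $s$ and the accuracy, up to a logarithm of the latter (Cor. 5).

**Problem setting.** The input $X$ is uniform on the unit sphere of $\mathbb R^d$. A *task* is a conditional law of the label $Y^*\in\{-1,1\}$ given $X$, and may depend on $d$. The risk of $f$ is $R(f)=\mathbb P(Y^*f(X)\le0)$. Except in §3.1, the kernel is
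$$k(x,x')=\sum_{j\ge0}k_j\langle x,x'\rangle^j,\qquad k_j>0,\qquad\sum_jk_j=1,\tag{1}$$
with coefficients independent of $d$. This covers the normalized NTKs above and the Gaussian and Laplace kernels. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k$.

Given i.i.d. inputs $X_i$, targets $Y_i\in[-1,1]$ and $\lambda>0$, the student is
$$f^*=\operatorname*{argmin}_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\ell(f(X_i),Y_i)+\frac\lambda2\|f\|_{\mathcal H}^2.\tag{2}$$
We consider three losses:
$$\ell_{\rm mse}(u,y)=\tfrac12(u-y)^2,\qquad\ell_{\rm ce}(u,y)=\log(2\cosh u)-yu,\qquad\ell_{\rm hinge}(u,y)=(1-yu)_+.$$
The second is the cross-entropy (CE) of the logit $2u$ against the probability $(1+y)/2$. The hinge loss is used only with dataset labels.

A teacher with logit $g$ supplies the targets $Y_i=\tanh(g(X_i)/(2\tau_i))$. The temperature is *global* if all $\tau_i$ are equal. Applying a global temperature to the student as well only rescales $f^*$ and $\lambda$.

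Training *at exponent $s$* means $n=\lceil d^s\rceil$. Exponents are fixed as $d\to\infty$, and "with high probability" means with probability tending to one.

## 2 Supervision and sample complexity

We first bound what any supervision can achieve. Every solution of (2) is a linear combination of the functions $k(X_i,\cdot)$. So is every iterate of kernel gradient descent or SGD started from zero, even if the targets change during training. The following quantity therefore covers all teachers, temperatures, losses and checkpoint schedules on the given inputs.

**Definition 1 (Best distilled risk).** For $n=\lceil d^s\rceil$, let $R_{\rm kd}(s)$ be the infimum of $R(f)$ over all $f=\sum_{i=1}^n\alpha_ik(X_i,\cdot)$.

For the hinge loss we also use the risk with a randomized threshold, $R_{\rm rand}(f)=\mathbb P(Y^*(f(X)-T)\le0)$. Here $T$ is independent and uniform on $[-1,1]$.

**Theorem 2.** *Assume (1). Fix $s\ge1$, $\varepsilon\in(0,1/2]$ and*
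$$s'>\big\lceil32s^2\varepsilon^{-2}\log(4/\varepsilon)\big\rceil.$$
*Let $f^*$ be trained on dataset labels at exponent $s'$. There is a choice of $\lambda$, independent of the task, such that for every sequence of tasks,*
$$\begin{aligned}\mathbb E\,R_{\rm rand}(f^*)&\le R_{\rm kd}(s)+\varepsilon&&\text{for the hinge loss},\\ \mathbb E\,R(f^*)&\le8R_{\rm kd}(s)+3\varepsilon&&\text{for the MSE loss},\\ \mathbb E\,R(f^*)&\le\tfrac32\big(R_{\rm kd}(s)+\varepsilon\big)\log(e/\varepsilon)&&\text{for the CE loss}.\end{aligned}$$
*The expectations are over the training set of $f^*$. The inequalities hold with high probability over the inputs that define $R_{\rm kd}(s)$.*

The proof is in Appendix B.1. However it is supervised, a student at exponent $s$ classifies almost like a polynomial of degree $O(s)$. The sign of such a polynomial changes $O(s)$ times around a great circle. It can therefore be approximated in value, and not only in sign, by a polynomial of degree $O(s^2)$. A convex loss on dataset labels can find such an approximation.

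**Consequence for generalization bounds.** Thm. 2 concerns the true risk. In this setting, no sharper version of the supervision complexity bound can certify a larger gain, and no method for choosing checkpoints can produce one.

## 3 Knowledge distillation: the role of temperature

We now show that temperature alone can attain the gain permitted by Thm. 2, provided that it varies across examples.

### 3.1 From global to sample-dependent temperature

The next result holds for general kernels and inputs (see Appendix B.2).

**Proposition 3.** *Let $k$ be any kernel with $k(x,x)\le1$, and assume $K$ is invertible. Let $g(X_i)\ne0$ and $y_i=\operatorname{sign}g(X_i)$. Fix the MSE or CE loss and $\lambda>0$. For every nonzero $h\in\mathcal H$ there are temperatures $\tau_1,\dots,\tau_n>0$ and a scale $\xi>0$ such that the solution of (2) satisfies*
$$y_if^*(X_i)\ge\xi\,y_ih(X_i)\quad\text{for all }i,\qquad\|f^*\|_{\mathcal H}^2\le\xi^2\Big(2+\frac1\lambda\Big)\|h\|_{\mathcal H}^2.$$

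The function $h$ may disagree with the teacher, although every target has the teacher's sign. If $h$ is the minimum-norm interpolant of another target vector, then $\|h\|_{\mathcal H}^2$ is that vector's supervision complexity. The student thus inherits the margins and, up to a factor $2+1/\lambda$, the complexity of any targets we choose.

Let $\phi_\gamma(v)=\min\{1,(1-v/\gamma)_+\}$. Take $\lambda=1$ and apply the classical margin bound (Bartlett and Mendelson, 2002; Thm. 8 of Harutyunyan et al., 2023) to $f^*/\xi$. For fixed $g$, $h$ and $\gamma>0$, with probability at least $1-\delta$,
$$R(f^*)\le R(g)+\frac1n\sum_{i=1}^n\phi_\gamma(y_ih(X_i))+\frac{2\sqrt3\,\|h\|_{\mathcal H}}{\gamma\sqrt n}+3\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{3}$$

### 3.2 A perfect teacher that no global temperature makes useful

Fix an integer $L\ge1$, and put $\rho=4^{-L}$ and $\omega=2\sqrt L$. Let $G$ be the even, continuous, 1-periodic function that equals $-1$ on $[0,\frac18]$, equals $1$ on $[\frac38-\frac\rho2,\frac12]$, and is linear in between. Define
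$$g(x)=G(\omega\sqrt d\,x_1),\qquad Y^*=\operatorname{sign}g(X).\tag{4}$$
On the sphere, $g$ is a two-layer ReLU network, and $R(g)=0$.

A *monotone rescaling* is an odd, nondecreasing map $\chi:[-1,1]\to[-1,1]$ with $\chi(1)>0$. The targets $Y_i=\chi(g(X_i))$ include every global temperature, the dataset labels, smoothed labels, and mixtures of these.

**Theorem 4.** *Assume (1), and consider the task and teacher in (4).*

*(a) Fix a non-integer exponent $s'\in(0,L)$. With high probability, simultaneously for all $\lambda>0$ and all monotone rescalings, the MSE and CE students at exponent $s'$ satisfy*
$$R(f^*)\ge\tfrac12-4^{-L}.$$
*The same holds for the hinge student on dataset labels, for both $R$ and $R_{\rm rand}$.*

*(b) Fix $s>2$, $\lambda=1$, and the MSE or CE loss. With high probability there are sample-dependent temperatures for which the student at exponent $s$ satisfies*
$$R(f^*)\le\mathbb P\Big(Z\ge\frac{s}{64\sqrt L}\Big)+o(1),\qquad Z\sim\mathcal N(0,1).$$

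The proof is in Appendices B.3 and B.4. Part (a) allows the hyperparameters to be tuned on the test risk, and it includes students arbitrarily close to interpolation. Part (b) gives risk at most $\varepsilon\le1/2$ once $s\ge64\sqrt{2L\log(1/\varepsilon)}$. Smaller values of $s$ show that the dependence on $\varepsilon$ in Thm. 2 is also needed.

**Corollary 5.** *Let $s>2$ and $0<\varepsilon\le10^{-3}$, and take $L=\lfloor(s/(640\varepsilon))^2\rfloor$ in (4). At each non-integer exponent below $L$, with high probability, all the risks in Thm. 4(a) are at least $R_{\rm kd}(s)+2\varepsilon$.*

**Why a global temperature fails.** Every rescaling of $g$ oscillates at the same frequency. Apart from its mean, it is almost orthogonal to polynomials of degree $L$, so the student is almost constant. Yet a polynomial $p$ needs only about $\sqrt L$ roots to reproduce the sign of $g$ on most inputs. Prop. 3 directs the student toward $p$.

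**A less accurate teacher also works.** Let $p$ be the polynomial of degree less than $s$ from Appendix B.4. Consider a teacher with soft predictions $\xi p$, where $\xi\in(0,1)$ is small enough that $|\xi p|<1$. Its supervision complexity is at most $\xi^2\|p\|_{\mathcal H}^2=O(\xi^2d^{\deg p})$. With the MSE loss, $\lambda\to0$ and margin $\xi/\log d$, the bound in Prop. 5 of Harutyunyan et al. equals $R(p)+o(1)$. Their bound therefore certifies the square-root gain for a suitable teacher, and that teacher is less accurate than $g$.

## 4 Related work

**Theory of distillation.** Phuong and Lampert (2019), Ji and Zhu (2020) and Harutyunyan et al. (2023) bound the risk of linear and kernel students from above. Ildiz et al. (2025) optimize the teacher in Gaussian linear regression, and find that it can lower the risk but does not improve the scaling law. Xie et al. (2026) show, for generalized linear models, that distillation accelerates SGD without changing its limit. For feature-learning students on sparse parities, Panigrahi et al. (2025) reduce an arbitrarily large exponent to a constant by using teacher checkpoints. Thm. 2 excludes a gain of that size for fixed kernels on the sphere. We know of no earlier matching bounds on the exponent that distillation can save for NTK classifiers.

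**Sample-dependent supervision.** Luong et al. (2026) and Aizawa and Hayashi (2026) give practical rules for per-example temperatures. Prop. 3 is closer in spirit to Lapin et al. (2014), who use duality to reproduce learning with privileged information through example weights.

**Kernels and polynomials.** Ghorbani et al. (2021) show that rotation-invariant kernels fit only low-degree polynomials under squared loss. Our treatment of high degrees (Lemma 6) follows theirs. Wei et al. (2019) prove an $\Omega(d^2)$ classification lower bound for the entire span of an NTK.

The quadratic relation between sign representation and approximation comes from agnostic learning. The great-circle argument is due to Kane (2011), and the randomized threshold to Kalai et al. (2008). Smoothing before truncation is used by Feldman et al. (2020) and Pesenti et al. (2026). Diakonikolas et al. (2021) prove statistical query lower bounds for polynomial threshold functions with a quadratic exponent, and periodic ridge functions are standard hard instances (Shamir, 2018). Our contribution is to show that this relation governs distillation. This requires Prop. 3 and a finite-sample lower bound that is uniform in the rescaling and the regularization.

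## 5 Conclusion and future work

For fixed dot-product kernels on the high-dimensional sphere, supervision can at best take a square root of the sample exponent. Sample-dependent temperatures attain this gain on a task where global temperatures do not help.

Several questions remain. Thm. 2 and Cor. 5 differ by a factor $\log(1/\varepsilon)$, and Thm. 4(a) does not treat integer exponents. The results are asymptotic, and we have not optimized their large constants. Finally, Prop. 3 obtains the temperatures from a convex program once $h$ is given. We do not give an efficient method for finding a good $h$ for a general teacher.

## Appendix A Preliminaries

For functions on the sphere, $\|f\|_r$ is the $L^r$ norm under the uniform law, and $\|f\|=\|f\|_2$. Let $\mathcal P_D$ be the polynomials of degree at most $D$. We write $\hat{\mathbb E}$ for the sample average and $\|v\|_n^2=\hat{\mathbb E}v^2$. Asymptotic notation may depend on the kernel and on $s,s',\varepsilon,L$, but never on $\lambda$ or $\chi$.

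We use the following published facts.

**(F1) Spherical harmonics** (Dai and Xu, 2013). Let $\Pi_j$ project onto the harmonics of degree $j$. Its rank $N_j=\Theta(d^j)$ is nondecreasing in $j$. Its kernel is $N_jQ_j(\langle x,x'\rangle)$, where $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$.

Each monomial $t^j$ is a convex combination of $Q_0,\dots,Q_j$, with positive weight on $Q_j$ that tends to one. Hence $k=\sum_jb_jQ_j$, with $b_j>0$, $\sum_jb_j=1$ and $b_j\to k_j$. Moreover,
$$\|f\|_{\mathcal H}^2=\sum_j\frac{N_j}{b_j}\|\Pi_jf\|^2.$$
Thus $\|p\|_{\mathcal H}^2=O(d^D)\|p\|^2$ on $\mathcal P_D$, and $\|f\|_{\mathcal H}^2\ge\|f\|^2/b_0$ for large $d$.

**(F2) Pairs at a fixed angle** (Dai and Xu, 2013). If $(X,X')$ is a uniform pair at angle $\theta$, then $\mathbb E[h(X')\mid X]=\sum_jQ_j(\cos\theta)\Pi_jh(X)$. Laplace's formula states that $Q_j(\cos\theta)=\mathbb E(\cos\theta+\mathrm iV\sin\theta)^j$, where $V$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

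**(F3) Gram matrices** (Ghorbani et al., 2021, Prop. 3 of the arXiv version). Let $n=\lceil d^s\rceil$ and $\mathbf Q_j=(Q_j(\langle X_i,X_{i'}\rangle))_{i,i'\le n}$. For each fixed $j>s$, $\mathbb E\|\mathbf Q_j-I\|_{\rm op}\to0$.

**(F4) Polynomials.** For $p\in\mathcal P_D$, $\|p\|_4^2\le3^D\|p\|^2$ (Beckner, 1992). A nonzero polynomial $P$ of degree at most $D$ in a standard Gaussian vector satisfies $\mathbb P(|P|\le\xi\sqrt{\mathbb EP^2})\le CD\xi^{1/D}$, with $C$ absolute (Carbery and Wright, 2001).

**(F5) Regularized risk minimization** (Shalev-Shwartz and Ben-David, 2014, Cors. 13.8 and 13.10). Let $\mathcal L$ be the population loss and $w\in\mathcal H$. For a convex $B$-Lipschitz loss,
$$\mathbb E\mathcal L(f^*)\le\mathcal L(w)+\tfrac\lambda2\|w\|_{\mathcal H}^2+\tfrac{4B^2}{\lambda n}.$$
For the MSE loss and $\lambda n\ge4$,
$$\mathbb E\mathcal L(f^*)\le\big(1+\tfrac{96}{\lambda n}\big)\big(\mathcal L(w)+\tfrac\lambda2\|w\|_{\mathcal H}^2\big).$$

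**Lemma 6.** *Let $n=\lceil d^s\rceil$ and fix an integer $D\ge\lfloor s\rfloor$. Put $K_>=\sum_{j>D}b_j\mathbf Q_j$ and $\beta=\sum_{j>D}b_j$. With high probability, $\|K_>-\beta I\|_{\rm op}=o(1)$, and every $f=\sum_i\alpha_ik(X_i,\cdot)$ satisfies $\|\Pi_{>D}f\|^2\le2\|\alpha\|_2^2/N_{D+1}$.*

*Proof.* Let $J=D+\lceil2s\rceil$. Fact (F3) handles the degrees $D<j\le J$. For the others, orthogonality gives
$$\mathbb E\Big\|\sum_{j>J}b_j(\mathbf Q_j-I)\Big\|_F^2\le n^2\sum_{j>J}\frac{b_j^2}{N_j}\le\frac{n^2}{N_{J+1}}\to0.$$
By (F1),
$$\|\Pi_jf\|^2=b_j^2\,\alpha^\top\mathbf Q_j\alpha/N_j.\tag{5}$$
Summing over $j>D$ gives $\|\Pi_{>D}f\|^2\le\alpha^\top K_>\alpha/N_{D+1}$, which proves the second claim. ∎

Since $\beta\ge b_{D+1}$ is bounded away from zero, $K$ is invertible on this event.

**Lemma 7.** *Fix $D\ge1$ and let $\xi_d\to0$. Then $\mathbb P(|p(X)|\le\xi_d)\to0$, uniformly over $p\in\mathcal P_D$ with $\|p\|=1$.*

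*Proof.* Write $X=\mathbf Z/|\mathbf Z|$ with $\mathbf Z$ standard Gaussian. Then $P=\sum_j(|\mathbf Z|/\sqrt d)^j\,\Pi_jp(X)$ is a polynomial in $\mathbf Z$ of degree at most $D$. Independence of $|\mathbf Z|$ and $X$ gives $\mathbb E(P-p(X))^2=o(1)$, uniformly in $p$. For fixed $\xi>0$, (F4) now gives $\mathbb P(|p(X)|\le\xi)\le CD(4\xi)^{1/D}+o(1)$. Let $\xi\to0$. ∎

## Appendix B Proofs

### B.1 Proof of Thm. 2

**Step 1: reduction to a polynomial classifier.** Let $q=\lfloor s\rfloor+1\le2s$. By (5), (F3) and Lemma 6, with high probability every $f=\sum_i\alpha_ik(X_i,\cdot)$ satisfies
$$\|\Pi_qf\|^2\ge\frac{b_q^2\|\alpha\|_2^2}{2N_q},\qquad\|\Pi_{>q}f\|^2\le\frac{2\|\alpha\|_2^2}{N_{q+1}}.$$
If $f\neq0$, rescale it so that $\|\Pi_{\le q}f\|=1$. Then $\|\Pi_{>q}f\|^2=O(1/d)$. By Lemma 7 and Chebyshev's inequality,
$$\mathbb P(f\cdot\Pi_{\le q}f\le0)\le\mathbb P(|\Pi_{\le q}f|\le d^{-1/4})+\mathbb P(|\Pi_{>q}f|\ge d^{-1/4})=o(1),$$
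uniformly in $f$. Also $R(0)=1$. Choose a deterministic nonzero $p\in\mathcal P_q$ whose risk is within $1/d$ of the infimum over $\mathcal P_q$. Then, with high probability,
$$R(p)\le R_{\rm kd}(s)+o(1).\tag{6}$$

**Step 2: approximation of its sign.** Let $h=\operatorname{sign}p$ and $\theta=\varepsilon/(4s)$. Draw a uniform great circle, and let $X,X'$ be the endpoints of a uniform arc of length $\theta$ on it. On almost every great circle, $p$ is a nonzero trigonometric polynomial with at most $2q$ zeros. Hence $\mathbb P(h(X)\ne h(X'))\le q\theta/\pi$. The function $\bar h(X)=\mathbb E[h(X')\mid X]$ therefore satisfies
$$\|\bar h-h\|_1\le\varepsilon/\pi,\qquad\|\bar h-h\|^2\le2\varepsilon/\pi.$$
Put $L=\lceil32s^2\varepsilon^{-2}\log(4/\varepsilon)\rceil$. By (F2),
$$\sup_{j>L}|Q_j(\cos\theta)|\le\mathbb E(\cos^2\theta+V^2\sin^2\theta)^{L/2}\to\cos^L\theta\le e^{-L\theta^2/2}\le\varepsilon/4.$$
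So $\|\Pi_{>L}\bar h\|\le\varepsilon/4+o(1)$. For large $d$, the polynomial $w=\Pi_{\le L}\bar h$ satisfies
$$\|w-h\|_1\le0.6\varepsilon,\qquad\|w-h\|^2\le1.4\varepsilon,\qquad\|w\|_{\mathcal H}^2=O(d^L).$$

**Step 3: learning from dataset labels.** Take $n=\lceil d^{s'}\rceil$ and $\lambda=d^{-(L+s')/2}$. Then $\lambda n\to\infty$ and $\lambda\|w\|_{\mathcal H}^2\to0$. By (F5), $\mathbb E\mathcal L(f^*)\le\mathcal L(Cw)+o(1)$ for each constant $C$ and each of the three losses.

*Hinge.* Let $\operatorname{clip}$ denote projection onto $[-1,1]$. Then
$$R_{\rm rand}(f)=\tfrac12\big(1-\mathbb E[Y^*\operatorname{clip}f(X)]\big)\le\tfrac12\mathcal L(f),\tag{7}$$
while $\mathcal L(w)\le2R(p)+0.6\varepsilon$.

*MSE.* We have $R(f)\le2\mathcal L(f)$ and $2\mathcal L(w)\le8R(p)+2.8\varepsilon$.

*CE.* On dataset labels the loss is $\log(1+e^{-2yu})$, so $R(f)\le\mathcal L(f)/\log2$. The loss is 2-Lipschitz. With $C=\frac12\log(1/\varepsilon)$, this gives
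$$\mathcal L(Cw)\le\varepsilon+(R(p)+0.6\varepsilon)\log(1/\varepsilon).$$

In each case, (6) gives the stated inequality for large $d$. ∎

### B.2 Proof of Prop. 3

Up to a term independent of $u$, both losses have the form $\Psi(u)-yu$, with $\Psi(u)=u^2/2$ or $\Psi(u)=\log\cosh u$. In both cases $0\le\Psi(u)\le u^2/2$. Write $\psi=\Psi'$.

For $\xi>0$, let $f$ minimize the strongly convex functional
$$\frac1n\sum_i\big[\Psi(f(X_i))-\xi^2y_if(X_i)\big]+\frac\lambda2\|f\|_{\mathcal H}^2$$
subject to $y_if(X_i)\ge\xi y_ih(X_i)$ for all $i$. These finitely many affine constraints are satisfied by $\xi h$. So there are multipliers $m_i\ge0$ such that
$$\frac1n\sum_i\big[\psi(f(X_i))-Y_i\big]k(X_i,\cdot)+\lambda f=0,\qquad Y_i:=y_i(\xi^2+m_i).\tag{8}$$
This is the optimality condition of (2) with targets $Y_i$. Thus $f=f^*$ for these targets, and the margin inequalities hold.

Compare the objective at $f$ and at $\xi h$, using $|f(x)|\le\|f\|_{\mathcal H}$. With $v=\|f\|_{\mathcal H}/\xi$, we obtain
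$$\frac\lambda2v^2-\xi v\le\frac{1+\lambda}2\|h\|_{\mathcal H}^2+\xi\|h\|_{\mathcal H}.$$
Hence $\limsup_{\xi\to0}v^2\le(1+1/\lambda)\|h\|_{\mathcal H}^2$, which gives the norm bound for small $\xi$.

Evaluating (8) on the sample gives $\boldsymbol Y=\psi(f(X_{1:n}))+n\lambda K^{-1}f(X_{1:n})$. This tends to zero with $\xi$. So for small $\xi$ we have $0<y_iY_i<1$, and the positive temperatures $\tau_i=g(X_i)/(2\operatorname{artanh}Y_i)$ produce these targets. ∎

### B.3 Proof of Thm. 4(a)

We show that $f^*$ is close to a positive constant, relative to the size of that constant. Let $D=\lfloor s'\rfloor$ and $m=\dim\mathcal P_D$. Since $s'$ is not an integer, $m=o(n)$ and $n=o(N_{D+1})$. Let $U$ be uniform on $[0,1]$, and set
$$\varepsilon_0=e^{-30L},\qquad\kappa=9^{-L}/512,\qquad\zeta=\rho/8,\qquad M=45/\rho.$$
For every $L\ge1$, these constants satisfy
$$2\varepsilon_0<\frac{\kappa\zeta}{256M}.\tag{9}$$

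The first lemma says that low-degree polynomials barely correlate with the teacher.

**Lemma 8.** *For large $d$, every $\varphi:[-1,1]\to[-1,1]$ that is nondecreasing and every $u\in\mathcal P_{2L}$ satisfy*
$$\big|\mathbb E[\varphi(g)u]-\mathbb E\varphi(G(U))\,\mathbb Eu\big|\le\varepsilon_0\|u\|.\tag{10}$$
*With high probability, for all such $\varphi$ and all $u\in\mathcal P_D$,*
$$\big|\hat{\mathbb E}[\varphi(g)u]-\mathbb E\varphi(G(U))\,\mathbb Eu\big|\le2\varepsilon_0\|u\|,\tag{11}$$
$$\hat{\mathbb E}\,\mathbf 1\{g=1,\ |u|\ge\|u\|/4\}\ge\kappa.\tag{12}$$

*Proof.* Let $z=\sqrt d\,x_1$. Conditioning on $z$ increases neither the degree nor the norm of $u$, so in (10) we may assume $u=u(z)$.

First suppose that $z$ is standard Gaussian. The orthonormal Hermite polynomials satisfy $|\mathbb E[e^{\mathrm ivz}H_j(z)]|=|v|^je^{-v^2/2}/\sqrt{j!}$. By Cauchy–Schwarz,
$$|\mathbb E[e^{\mathrm ivz}u(z)]|\le e^{-v^2/2}\Big(\sum_{j\le2L}\frac{v^{2j}}{j!}\Big)^{1/2}\|u\|\le2^Le^{-v^2/4}\|u\|.$$
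The function $\varphi(G(\omega z))$ has Fourier frequencies in $2\pi\omega\mathbb Z$ and coefficients of modulus at most one. Its constant term is $\mathbb E\varphi(G(U))$. The series converges in Gaussian $L^2$, because the periodized Gaussian density is bounded. Summing over the nonzero frequencies bounds the left side of (10) by $3\cdot2^Le^{-4\pi^2L}\|u\|\le\frac12\varepsilon_0\|u\|$.

The true density of $z$ converges pointwise to the Gaussian density, and is dominated by a multiple of $e^{-z^2/4}$. Since the degree is fixed and $|\varphi|\le1$, the change of density costs $o(1)\|u\|$, uniformly. This proves (10).

For (11), let $\Phi(x)\in\mathbb R^m$ list an orthonormal basis of $\mathcal P_D$, so that $|\Phi(x)|^2=m$. By symmetrization with random signs $\sigma_i$, the expected supremum of $|(\hat{\mathbb E}-\mathbb E)[\varphi(g)u]|$ over $\varphi$ and $\|u\|\le1$ is at most
$$\frac2n\,\mathbb E\sup_\varphi\Big|\sum_i\sigma_i\varphi(g(X_i))\Phi(X_i)\Big|.$$
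Order the sample by the value of $g$. Summation by parts bounds the supremum by $3\max_j|\sum_{i\le j}\sigma_i\Phi(X_i)|$. By Doob's inequality, this maximum has expectation at most $2\sqrt{nm}$. The total is at most $12\sqrt{m/n}\to0$, so (11) follows from (10).

For (12), let $\|u\|=1$. Apply (10) to $u^2$ and $\varphi=\mathbf 1\{\cdot=1\}$. By (F4),
$$\mathbb E[u^2\mathbf 1\{g=1\}]\ge\tfrac14-3^L\varepsilon_0\ge\tfrac18.$$
By Cauchy–Schwarz, the left side is at most $\frac1{16}+3^L\,\mathbb P(g=1,|u|\ge\frac14)^{1/2}$. So this probability is at least $2\kappa$. These events form a class of VC dimension $O(m)=o(n)$, and uniform convergence gives (12). ∎

The high-degree part of the kernel acts as a separate correction at each training point, which we now describe. With $\beta$ from Lemma 6, put
$$\mu=\frac{n\lambda}\beta,\qquad\nu=\frac\beta{nb_0},\qquad a(v,y)=\operatorname*{argmin}_{a\in\mathbb R}\Big\{\ell(v+a,y)+\frac\mu2a^2\Big\}.$$
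For large $d$ we have $\nu\le1$. For MSE and CE, $a$ solves $\mu a+\psi(v+a)=y$, where $\psi$ is the identity or $\tanh$. For the hinge loss and $y=\pm1$, $a(v,y)=y\min\{(1-yv)_+,1/\mu\}$.

In all three cases, $a$ is nonincreasing and 1-Lipschitz in $v$, and nondecreasing in $y$. It also satisfies $a(-v,-y)=-a(v,y)$.

Let $t=\chi(1)$ and $\bar Y=\chi(G(U))$, with $\chi=\operatorname{sign}$ for the hinge loss. The law of $\bar Y$ is a mixture of a symmetric law, with weight $1-\rho$, and a point mass at $t$, with weight $\rho$. Moreover, $\mathbb P(\bar Y=-t)\ge1/4$.

**Lemma 9.** *There are $c>0$ and $\Delta\ge0$ such that, with $\bar a=\max\{|a(c,t)|,|a(c,-t)|\}$:*

1. $\mathbb E\,a(c,\bar Y)=\nu c$;
2. $|a(c+v,t)-a(c,t)|\ge\Delta\min\{1,|v|/c\}$ *for all* $v$;
3. $0<\bar a\le M\min\{c,\ \Delta+\nu c\}$.

*For the hinge loss, $c<1$.*

*Proof.* The function $v\mapsto\mathbb Ea(v,\bar Y)-\nu v$ is continuous and decreases to $-\infty$. At zero it equals $\rho\,a(0,t)>0$. Let $c>0$ be its root, and put $a_+=a(c,t)$. Monotonicity in $y$ gives
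$$0<\nu c\le\tfrac34a_++\tfrac14a(c,-t).$$
Therefore $a_+>0$ and $\bar a\le3a_+$.

The function $J(v,y)=v+a(v,y)$ is nondecreasing and 1-Lipschitz in $v$. Hence $J(c,y)+J(c,-y)=J(c,y)-J(-c,y)\ge0$. With $F=J(c,t)=c+a_+$, we get
$$\rho F\le\mathbb EJ(c,\bar Y)=(1+\nu)c\le2c.\tag{13}$$
Thus $\bar a\le6c/\rho$. It remains to find $\Delta$ that satisfies item 2 and
$$a_+\le\frac{15}\rho(\Delta+\nu c).\tag{14}$$
By monotonicity, it suffices to check item 2 for $|v|\le c$. For the two smooth losses,
$$-\partial_va=\frac{\psi'(J)}{\mu+\psi'(J)}\le\frac1{1+\mu}.$$

*MSE, or CE with $F\le1$.* For $|v|\le c$ we have $\psi'(J(c+v,t))\ge1/15$. For CE, this follows from $|J(c+v,t)|\le F+c\le2$. So item 2 holds with $\Delta=c/(15(1+\mu))$. Inequality (14) follows from
$$\rho a_+\le\rho\,a(0,t)=\mathbb Ea(0,\bar Y)\le\nu c+\frac c{1+\mu}.$$

*CE with $F>1$.* Consider a point $v'\ge0$ at which $a=a(v',t)\ge a_+/2$. There $J\ge0$, so
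$$\mu a=t-\tanh J\le1-\tanh^2J=\psi'(J).$$
By (13), the slope at $v'$ has magnitude at least
$$\frac a{1+a}\ge\frac{a_+}{2+a_+}\ge\frac{a_+}{3F}\ge\frac{\rho a_+}{6c}.$$
Between $c$ and $c+v$, either this bound holds throughout or $a$ changes by at least $a_+/2$. So $\Delta=\rho a_+/6$ satisfies item 2 and (14).

*Hinge.* Here $t=1$, and $a_+>0$ forces $c<1$. If $\nu c\ge\rho a_+/2$, take $\Delta=0$. Otherwise, put $a_-=-a(c,-1)$. Item 1 reads $(1+\rho)a_+-(1-\rho)a_-=2\nu c$, and hence
$$1/\mu\ge a_->\frac{a_+}{1-\rho}\ge(1+\rho)a_+.$$
It follows that $a_+=1-c$, and that $a(c+v,1)=a_+-v$ for $|v|\le\rho a_+$. The increment in item 2 is therefore at least $\min\{|v|,\rho a_+\}$. Since $\rho a_+/2\le c$ by (13), the choice $\Delta=\rho a_+/2$ satisfies item 2 and (14). ∎

We now work on the events of Lemmas 6 and 8. They do not depend on $\lambda$, $\chi$ or the loss.

**Step 1: the optimality conditions.** Write $f^*=\sum_i\alpha_ik(X_i,\cdot)$, where $-n\lambda\alpha_i$ is a subgradient of $\ell(\cdot,Y_i)$ at $f^*(X_i)$. Define
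$$u=\Pi_{\le D}f^*-c,\qquad A=\beta\alpha,\qquad e=(K_>-\beta I)\alpha,\qquad v_i=u(X_i)+e_i.$$
Then $f^*(X_i)=c+v_i+A_i$, so the optimality conditions say that $A_i=a(c+v_i,Y_i)$. By Lemma 6, $\|e\|_n\le\eta\|A\|_n$ with $\eta=o(1)$.

Let $\bar A_i=a(c,Y_i)$ and $W=\hat{\mathbb E}[(\bar A-A)v]$. Since $a$ is nonincreasing and 1-Lipschitz in its first argument,
$$(\bar A_i-A_i)v_i=|\bar A_i-A_i|\,|v_i|\ge(\bar A_i-A_i)^2.$$
Thus $\|\bar A-A\|_n\le\sqrt W$ and $\|A\|_n\le\bar a+\sqrt W$.

**Step 2: an upper bound on $W$.** The reproducing property and (F1) give
$$\hat{\mathbb E}[Au]=\frac\beta n\langle c+u,u\rangle_{\mathcal H}\ge\nu c\,\mathbb Eu+\nu\|u\|^2.$$
The ratio $\bar A_i/\bar a$ is a nondecreasing function of $g(X_i)$, bounded by one. By (11) and item 1 of Lemma 9,
$$\hat{\mathbb E}[\bar Au]\le\nu c\,\mathbb Eu+2\varepsilon_0\bar a\|u\|.$$
Finally, once $\eta\le1/4$,
$$\hat{\mathbb E}[(\bar A-A)e]\le\eta\sqrt W(\bar a+\sqrt W)\le W/2+\eta^2\bar a^2.$$
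Combining these three inequalities yields
$$W/2+\nu\|u\|^2\le2\varepsilon_0\bar a\|u\|+\eta^2\bar a^2.\tag{15}$$

**Step 3: the polynomial part is almost constant.** Suppose that $\|u\|\ge\zeta c$. Item 3 gives $\bar a\le M\|u\|/\zeta$. Then (15) gives $W=O(\|u\|^2)$, and therefore $\|e\|_n=o(\|u\|)$.

By (12) and Markov's inequality, at least $\kappa n/2$ indices have both $Y_i=t$ and $|v_i|\ge\|u\|/8$. By item 2, each of them has $(\bar A_i-A_i)v_i\ge\Delta\zeta\|u\|/64$. Hence, using item 3 again,
$$W/2+\nu\|u\|^2\ge\frac{\kappa\zeta}{256}(\Delta+\nu c)\|u\|\ge\frac{\kappa\zeta}{256M}\,\bar a\|u\|.$$
The right side of (15) is at most $(2\varepsilon_0+o(1))\bar a\|u\|$. For large $d$, this contradicts (9). We conclude that $\|u\|<\zeta c$.

**Step 4: the risk.** Now (15) and item 3 give $\|A\|_n=O(c)$. By Lemma 6,
$$\|\Pi_{>D}f^*\|^2\le\frac{2n\|A\|_n^2}{\beta^2N_{D+1}}=o(c^2).$$
So $\|f^*-c\|\le2\zeta c$, and therefore $\mathbb P(f^*\le0)\le4\zeta^2$. Applying (10) to the constant polynomial gives $\mathbb P(g<0)\ge(1-\rho)/2-\varepsilon_0$. It follows that
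$$R(f^*)\ge\frac{1-\rho}2-\varepsilon_0-4\zeta^2\ge\frac12-\rho.$$
For the hinge loss we have $c<1$, and (10) gives $|\mathbb EY^*-\rho|\le\varepsilon_0$. Hence
$$\mathbb E[Y^*\operatorname{clip}f^*]\le\rho+\varepsilon_0+2\zeta\le2\rho,$$
and (7) gives $R_{\rm rand}(f^*)\ge\frac12-\rho$. ∎

### B.4 Proofs of Thm. 4(b) and Cor. 5

In the coordinate $z=\sqrt d\,x_1$, the teacher is negative exactly on the intervals $|\omega z-i|<(1-\rho)/4$, for $i\in\mathbb Z$. Let $j\ge0$ be the largest integer with $4j+2<s$. Let $p$ be the polynomial in $z$ of degree $4j+2$ whose roots are the endpoints of the intervals with $|i|\le j$. Give it a positive leading coefficient, and normalize it so that $\|p\|=1$.

Since $s\le4j+6$ and $\rho\le1/4$, its largest root is
$$r=\frac{j+(1-\rho)/4}\omega\ge\frac s{32\omega}=\frac s{64\sqrt L}.$$
The signs of $p$ and $g$ agree for $|z|<r$, and $p>0$ for $|z|>r$. Moving outward from $\pm r$, each negative interval of $g$ is preceded by a longer positive interval. The density of $z$ is nonincreasing in $|z|$, so
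$$R(p)\le\tfrac12\mathbb P(|z|>r)\le\mathbb P\Big(Z\ge\frac s{64\sqrt L}\Big)+o(1).$$

Apply Prop. 3 and (3) with $h=p$, $\gamma=1/\log d$ and $\delta=1/d$. The teacher's risk is zero. By Lemma 7 and Hoeffding's inequality, the empirical margin loss is at most $R(p)+o(1)$ with high probability. By (F1), $\|p\|_{\mathcal H}^2=O(d^{4j+2})$. Since $4j+2<s$, the last two terms of (3) vanish. This proves Thm. 4(b). ∎

For Cor. 5, the choice of $L$ ensures that $s/(64\sqrt L)\ge10\varepsilon$ and $4^{-L}\le\varepsilon$. The student in Thm. 4(b) belongs to the span in Definition 1. So with high probability,
$$R_{\rm kd}(s)\le\mathbb P(Z\ge10\varepsilon)+o(1)\le\tfrac12-3\varepsilon.$$
All the risks in Thm. 4(a) are at least $\frac12-\varepsilon$, which proves the claim. ∎
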